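\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newcommand{\E}{\mathbb E}
\newcommand{\Reals}{\mathbb R}
\newcommand{\Normal}{\operatorname{Normal}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Un}{\mathrm{U}}
\newcommand{\Id}{\mathrm I}
\newcommand{\sH}{\mathcal H}
\newcommand{\sD}{\mathcal D}
\newcommand{\bA}{\bm A}
\newcommand{\bX}{\bm X}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{For Isotropic Priors and Spherical Covariates, Ridge Regression Attains the Best Exponent in the Orthogonality Principle}
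\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an outcome regression and a propensity score have independent priors in high dimensions, the two functions tend to be nearly orthogonal, and the prior all but excludes selection bias. \citet{linero} stated this as an informal principle and verified it for particular models. We ask how much can be gained by choosing another model. Suppose that the $P$ covariates have a spherical distribution and that at least one of the two priors is rotation invariant. Let $\rho$ be the correlation of the two functions after their radial parts are removed. We show that the largest possible prior probability of $|\rho|\ge\delta$ is $(1-\delta^2)^{P/2+o(P)}$. The functions need only be square integrable, and ridge regression attains the exponent. Under the same symmetry conditions we find the least mutual information, to first order in $P$, with which a dependent prior can produce a given distribution for $\rho$; Linero's direct prior attains it. We then consider Z-priors, in which the outcome prior depends on the observed exposures. With missing data and a rotation invariant propensity prior that satisfies overlap, their posteriors still concentrate at $\rho=0$ when the sample size $N$ is $o(P)$. In an example with binary outcomes and $\sqrt P\ll N\ll P$, a dependent prior recovers the selection bias and no Z-prior with the same propensity prior does.
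\end{abstract}

\section{Introduction}

A Bayesian analysis of missing or observational data involves two regressions on the confounders $X_i\in\Reals^P$: a function $\beta$ for the outcome $Y_i$, and a function $\phi$ for the exposure or response indicator $A_i$. Following \citet{rubin}, it is usual to assume the following.
\begin{enumerate}[label={IG.\arabic*},leftmargin=*]
\item Given $X_i$, the exposure is independent of the potential outcomes.\label{ig1}
\item Under the prior, $\beta$ and $\phi$ are independent.\label{ig2}
\end{enumerate}
The frequentist difficulties caused by \ref{ig2} are well known \citep{robins,ritov}. \citet{linero} identified a Bayesian one. The selection bias is proportional to the covariance of $\beta(X_i)$ and $\phi(X_i)$, and independent directions in a large space are nearly orthogonal unless some special structure intervenes. He called this the \emph{orthogonality principle}, and he called the resulting concentration of the selection bias at zero \emph{prior dogmatism}. He quantified it for ridge, spike-and-slab and Gaussian process priors. Building on \citet{hahn18,hahn20}, he proposed two remedies. A \emph{direct prior} centers $\beta$ at a multiple of $\phi$, and a \emph{Z-prior} lets the prior for $\beta$ depend on the observed exposures. \citet{ditraglia} have since given another dependent prior for the linear model.

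These calculations concern particular priors. They leave open whether a heavy-tailed mixture or a deep network could be much less dogmatic while retaining \ref{ig2}, and whether the remedies could be made cheaper. Variance calculations cannot settle this, because a likelihood can overcome any prior odds that are not exponentially small in $N$. We therefore study the exponential tails of the prior. Our findings are as follows.
\begin{enumerate}[leftmargin=*]
\item Suppose the covariates are spherical and one of the marginal priors is rotation invariant. Under \ref{ig2}, the non-radial correlation $\rho$ of $\beta$ and $\phi$ exceeds $\delta$ in magnitude with probability at most $(1-\delta^2)^{P/2+o(P)}$, uniformly over all such priors. Ridge regression attains this. Theorem~\ref{thm:main} gives a finer bound, which is sharp for every fixed allocation of the variances of the two functions across polynomial degrees.
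\item Under the same symmetry conditions, a prior under which $\rho$ converges in distribution to $R$ needs asymptotically at least $-\frac12\E\log(1-R^2)$ nats of mutual information between $\beta$ and $\phi$ per covariate. The direct prior attains this bound whenever it is finite (Theorem~\ref{thm:info}).
\item Z-priors cannot always replace dependent priors. For missing data with a rotation invariant propensity prior that satisfies overlap, every Z-prior posterior obeys the same tail bound up to a factor $e^{O(N)}$, for every data set (Theorem~\ref{thm:z}). Proposition~\ref{prop:example} gives an example in which this makes them inconsistent for the selection bias while a dependent prior is consistent.
\end{enumerate}

\begin{remark}
Our lower bounds concern beliefs about the selection bias. They do not contradict the good performance of Z-priors for the mean outcome or the treatment effect. In Section~\ref{sec:example} a Z-prior estimates the mean outcome consistently while wrongly concluding that there is no selection bias.
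\end{remark}

\subsection{Notation}

Throughout, $P\ge3$ and the $X_i$ are iid from a known distribution $F$ with $F(\{0\})=0$. Norms, inner products, variances and covariances of functions are taken in $L^2(F)$. A prior $\Pi$ is a probability distribution for $(\beta,\phi)\in L^2(F)^2$, with marginals $\Pi_\beta$ and $\Pi_\phi$. We write $\bA$ and $\bX$ for the $N$ exposures and covariate vectors, and $\sD$ for all the observed data.

A rotation $O\in\SO(P)$ acts on functions by $(O\beta)(x)=\beta(O^\top x)$, and random rotations are always Haar distributed. We call $F$ \emph{spherical}, and a marginal prior \emph{isotropic}, if it is invariant under all rotations.

Let $\beta_0(x)$ be the average of $\beta$ over the sphere of radius $\|x\|$, and put $\beta_+=\beta-\beta_0$. For spherical $F$ there is an orthogonal expansion $\beta_+=\sum_{d\ge1}\beta_d$, where $\beta_d$ restricts to a spherical harmonic of degree $d$ on each sphere about the origin. With the same notation for $\phi$, define
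\[
\rho=\frac{\langle\beta_+,\phi_+\rangle}{\|\beta_+\|\,\|\phi_+\|},\qquad
a_d=\frac{\|\beta_d\|}{\|\beta_+\|},\qquad
b_d=\frac{\|\phi_d\|}{\|\phi_+\|},\qquad
m(t)=\sum_{d\ge1}a_db_d\,t^d,
\]
with $0/0=0$. Rotating either function leaves $m$ unchanged. By the Cauchy--Schwarz inequality, $m(t)\le t$ on $[0,1]$.

\subsection{Two Illustrative Problems}

We assume \ref{ig1} in both problems. Proofs are collected in the Supplementary Material.

\paragraph{Regression with missing outcomes}
The outcome is seen only when $A_i=1$. Here $\phi(x)=\Pr(A_i=1\mid X_i=x)$ and $\beta(x)=\E(Y_i\mid X_i=x)$. The complete-case mean exceeds the population mean by $\Delta=\Cov(\beta,\phi)/\int\phi\,dF$ \citep[Proposition~1]{linero}.

\paragraph{Partially linear regression}
Here $A_i=\phi(X_i)+\nu_i$ and $Y_i=\gamma A_i+\beta(X_i)+e_i$, with independent centered normal errors and $\Var(\nu_i)=\sigma_a^2$. The population least squares slope of $Y_i$ on $A_i$ exceeds $\gamma$ by $\Delta=\Cov(\beta,\phi)/\{\sigma_a^2+\Var(\phi)\}$. The ridge prior takes $\beta$ and $\phi$ to be linear, with independent spherical normal coefficient vectors.

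\medskip
For spherical $F$, the numerator of $\Delta$ in both problems is
\begin{equation}\label{eq:split}
\Cov(\beta,\phi)=\Cov(\beta_0,\phi_0)+\|\beta_+\|\,\|\phi_+\|\,\rho .
\end{equation}
The first term is the confounding due to the single variable $\|X_i\|$. It vanishes if $\|X_i\|$ is constant, or if either function is a constant plus an odd function. All other confounding enters through $\rho$.

\section{The Largest Prior Probability of Selection Bias}

We use two symmetry conditions, referred to jointly as ISO.
\begin{enumerate}[label={ISO.\arabic*},leftmargin=*]
\item The covariate distribution $F$ is spherical.\label{iso1}
\item At least one of $\Pi_\beta$ and $\Pi_\phi$ is isotropic.\label{iso2}
\end{enumerate}
Covariates with a nonsingular $\Normal(0,\Sigma)$ distribution satisfy \ref{iso1} after whitening, and \ref{iso2} then refers to the whitened covariates. Isotropic priors include the ridge prior and centered Gaussian processes whose kernels depend on $\|x-x'\|$ or $x^\top x'$. They also include neural networks of any depth whose first-layer weights are iid centered normal and independent of the other parameters, tree ensembles built on randomly rotated covariates, and arbitrary mixtures of these.

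\begin{theorem}\label{thm:main}
For every $t\in(0,1)$ and $\epsilon>0$ there is a $P_0=P_0(t,\epsilon)$ with the following property. If $P\ge P_0$ and ISO and \ref{ig2} hold, then
\[
\Pi\{|\rho|>m(t)+\epsilon\}\le(1-t^2)^{P/2}.
\]
\end{theorem}

The threshold $P_0$ depends on neither $F$ nor $\Pi$, so the functions may become arbitrarily irregular as $P$ grows. The next result shows that $m(t)$ cannot be lowered.

\begin{proposition}\label{prop:sharp}
Fix nonnegative sequences $(a_d)$ and $(b_d)$ with $\sum_d a_d^2=\sum_d b_d^2=1$. For spherical $F$ there are independent isotropic priors with these degree profiles such that, for all $t\in(0,1)$ and $\epsilon>0$,
\[
\Pi\{\rho>m(t)-\epsilon\}\ge(1-t^2)^{P/2+o(P)}.
\]
Under these priors each function depends on a single index $u^\top x/\|x\|$.
\end{proposition}

Linear functions have $m(t)=t$, which is the largest possible value. Writing
\[
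J(\delta)=-\tfrac12\log(1-\delta^2),
\]
we obtain the following form of the orthogonality principle.

\begin{corollary}\label{cor:ridge}
For $\delta\in(0,1)$,
\[
\lim_{P\to\infty}\frac1P\log\ \sup\ \Pi(|\rho|\ge\delta)=-J(\delta),
\]
where the supremum is over all $(F,\Pi)$ satisfying ISO and \ref{ig2}. The ridge prior with $F=\Normal(0,\Id)$ attains the limit.
\end{corollary}

On the exponential scale, then, the ridge example of \citet[Proposition~2]{linero} with $\Sigma=\Id$ is already the most favorable case for \ref{ig2} within this class. Nonlinearity can only increase the exponent. For instance, if $\phi$ has no components of degrees $1,\ldots,\ell-1$, then $m(t)\le t^\ell$ and the exponent is at least $J(\delta^{1/\ell})$.

\subsection{Comparison with Known Concentration Bounds}

Theorem~\ref{thm:main} reduces to a bound on $\langle Ov,w\rangle$ for spherical harmonics $v$ and $w$ of degree $d$. The difficulty is to make that bound uniform in $d$. The Lipschitz constant of this function of $O$ can be of order $d$, so concentration of measure deteriorates as $d$ grows. Its variance is the reciprocal of the dimension of the space of harmonics, which is exponentially small only once $d$ is of order $P$.

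The closest result we know is due to \citet[Theorem~2.1]{ellis}. Let $S\subset\SO(P)$ be closed under inversion and have Haar measure $e^{-KP}$. They show that averaging over $S$ has nontrivial spectrum bounded in magnitude by $\sqrt{CK}$, provided $K\le c$, where $c$ and $C$ are unspecified absolute constants. Their hypercontractive method covers all representations and other compact groups, and it gives exponential tails with an unspecified constant. \citet{latourelle} prove a hypercontractive inequality for the functions $\langle Ov,w\rangle$ of each given degree.

For the action on the sphere, Theorem~\ref{thm:main} gives the exact bound and removes the restriction on $K$. For any fixed $K>0$ and any $S$ of measure at least $e^{-KP}$, averaging over $S$ has operator norm at most
\[
\sqrt{1-e^{-2K}}+o(1)
\]
on the mean-zero functions in $L^2(\mathbb S^{P-1})$. Indeed, for such functions of unit norm and $J(t)>K$, the average of $|\langle O\beta,\phi\rangle|$ over $S$ is at most $t+\epsilon+e^{KP}(1-t^2)^{P/2}$. The sets $\{O_{11}\ge t\}$ with $J(t)<K$ show that the bound is sharp.

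The proof treats bounded and large degrees separately. For bounded $d$ we split off finitely many influential directions, an idea familiar from regularity lemmas for polynomials \citep{de}. For large $d$ we restrict to a unitary subgroup of $\SO(P)$, chosen so that its center acts on most of $v$ at high frequency. Tensor powers of each high-frequency piece contain only representations of very large dimension, which bounds moments of order proportional to $P$. The use of large dimensions to bound correlations goes back to \citet{sarnak} and \citet{gowers}, and tensor powers were used to study moments on orbits by \citet{barvinok}.

\section{How Far a Prior Must Depart from \ref{ig2}: Direct Priors}

Let $I_P$ be the mutual information between $\beta$ and $\phi$ under $\Pi$. Equivalently, $I_P$ is the minimum of $\operatorname{KL}(\Pi\,\|\,\Pi')$ over priors $\Pi'$ that satisfy \ref{ig2}. The direct prior of \citet[Section~4.1]{linero}, with equal scales, is
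\begin{equation}\label{eq:direct}
\phi(x)=x^\top u,\qquad\beta(x)=x^\top(\omega u+z),\qquad u,z\sim\Normal(0,\Id/P),
\end{equation}
where $u$, $z$ and the scalar $\omega$ are independent.

\begin{theorem}\label{thm:info}
Let $R$ be a random variable in $[-1,1]$. If ISO holds for every $P$ and $\rho$ converges in distribution to $R$, then
\[
\liminf_{P\to\infty}I_P/P\ge\E J(R).
\]
Conversely, suppose $\E J(R)<\infty$ and $F=\Normal(0,\Id)$. Under \eqref{eq:direct} with $\omega=R/\sqrt{1-R^2}$, the correlation $\rho$ converges in distribution to $R$ and $I_P/P\to\E J(R)$.
\end{theorem}

The bound is also attained in the missing data problem. Take $\phi(x)=\frac12+x^\top u/(4\|x\|\,\|u\|)$ and divide $\beta(x)$ by $\|x\|$. This preserves $\rho$ and does not increase $I_P$.

\citet{linero} asked whether corrections for dogmatism can be derived from a general principle. Theorem~\ref{thm:info} gives a partial answer. Suppose one specifies a distribution for $\rho$, keeps an isotropic marginal, and otherwise stays as close to \ref{ig2} as possible. The direct prior solves this problem to first order, even when its competitors are nonparametric.

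\section{Dogmatism of Z-Priors}

A Z-prior draws $\phi$ from $\Pi_\phi$, generates $\bA$ given $(\phi,\bX)$, and then draws $\beta$ from a distribution that depends only on $(\bA,\bX)$. This violates \ref{ig2}, but all the dependence must pass through $N$ exposures.

\begin{corollary}\label{cor:z}
Suppose $F$ is spherical, $\Pi_\phi$ is isotropic and $P/N\to r\in(0,\infty]$. If $\rho$ converges in distribution to $R$ under the joint law induced by a proper Z-prior, then $\E J(R)\le(\log2)/r$ in the missing data problem. In the partially linear problem, if $\sigma_a$ is fixed and $\E\|\phi\|^2\le B$, then $\E J(R)\le\log(1+B/\sigma_a^2)/(2r)$.
\end{corollary}

In particular $R=0$ when $N=o(P)$.

\subsection{Bounds on the Posterior}

Consider the missing data problem. We call a posterior \emph{factorized} if it has the form
\[
Q(d\beta\mid\sD)\ \Pi_\phi(d\phi\mid\bA,\bX),
\]
where the second factor is the ordinary posterior in the model for $\bA$ given $\bX$, and $Q$ is any distribution on $L^2(F)$ determined by the data. Both \ref{ig2} and Z-priors lead to factorized posteriors, and this is the source of their computational convenience. Here we regard $\phi$ as a jointly measurable random function defined at every point.

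\begin{theorem}\label{thm:z}
Suppose $\Pi_\phi$ is isotropic and $\eta\le\phi\le1-\eta$ almost surely, where $\eta>0$. Put $\Lambda=(1-\eta)/\eta$. For every $N$, every data set and every factorized posterior, the following hold.
\begin{enumerate}[(a)]
\item If $F$ is spherical and $P\ge P_0(t,\epsilon)$, then
\[
\Pr\{|\rho|>m(t)+\epsilon\mid\sD\}\le\Lambda^N(1-t^2)^{P/2}.
\]
\item For arbitrary $F$, let $\kappa$ be the largest eigenvalue of $\E(X_iX_i^\top/\|X_i\|^2)$. For every $P\ge 3$ and $\delta>0$,
\[
\Pr\big\{|\Cov(\beta,\phi-\phi_0)|>\delta\Var(\beta)^{1/2}\bigm|\sD\big\}\le2\Lambda^Ne^{-\delta^2/\kappa}.
\]
Here $\kappa=1/P$ for spherical $F$, and $\kappa\le\lambda_{\max}(\Sigma)/\tr(\Sigma)$ for $F=\Normal(0,\Sigma)$.
\end{enumerate}
\end{theorem}

If $P/N\to r\in(0,\infty]$, part (a) asymptotically confines the posterior to $|\rho|\le(1-\Lambda^{-2/r})^{1/2}$. This is a restriction even when $N$ is a large multiple of $P$. Part (b), which follows from the Brascamp--Lieb inequality of \citet{barthe}, gives a rate. For bounded outcomes, the posterior confines the non-radial part of $\Delta$ to order $\sqrt{N\kappa}$.

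\subsection{An Example Separating Z-Priors from Dependent Priors}\label{sec:example}

It remains to check that this failure is not simply a lack of information in the data. Let $X_i\sim\Normal(0,\Id)$, let $Y_i$ be binary, and set
\begin{equation}\label{eq:example}
\phi(x)=\tfrac12+\tfrac14\operatorname{sign}(u^\top x),\qquad
\beta(x)=\mu+\omega\operatorname{sign}(u^\top x).
\end{equation}
The mean outcome is $\mu$ and the selection bias is $\Delta=\omega/2$. Take $u$ uniform on the unit sphere. Independently, give $(\mu,\omega)$ any fixed prior under which $\mu\pm\omega\in[0,1]$.

\begin{proposition}\label{prop:example}
\leavevmode
\begin{enumerate}[(a)]
\item Under the dependent prior \eqref{eq:example} with $N\ge2$, the expected posterior variances of $\Delta$ and $\mu$ are at most $C(1/N+P/N^2)$, where $C$ is an absolute constant. If $N^2/P\to\infty$, the posterior for $(\mu,\Delta)$ is consistent at every atom of the prior for $(\mu,\omega)$, uniformly in $u$.
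\item Every factorized posterior with the same $\Pi_\phi$ and with $0\le\beta\le1$ satisfies
\[
\Pr(|\Delta|>\delta\mid\sD)\le2\cdot3^Ne^{-P\delta^2}
\]
for every data set and every $\delta>0$.
\item The order $\sqrt{N/P}$ in (b) is attained. There are a Z-prior with $0\le\beta\le1$ and a constant $c>0$ such that, for all large $N\le P$, the posterior probability of $\Delta\ge c\sqrt{N/P}$ has expectation at least $1/2$ under \eqref{eq:example}.
\end{enumerate}
\end{proposition}

Suppose $\sqrt P\ll N\ll P$ and the true $(\mu,\omega)$ is an atom with $\omega\ne0$. Consider the Z-prior that draws $\beta$ from its conditional distribution given $(\bA,\bX)$ under \eqref{eq:example}. It has exactly the same posterior for $\beta$ as the dependent prior, so it is consistent for $\mu$. By (b), however, its posterior for $\Delta$ concentrates at zero. Its posterior for $\E(Y_i\mid A_i=1)$ therefore concentrates at $\mu$, although the average of the observed outcomes converges to $\mu+\omega/2$.

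\section{Structures That Escape the Bounds}

The restrictions in our results correspond to three kinds of structure.

The first is radial confounding. If $\beta$ and $\phi$ are the same fixed nonconstant function of $\|x\|$, their priors are independent and isotropic, yet the functions are perfectly correlated. The first term of \eqref{eq:split} must therefore be set aside.

The second is a preferred coordinate system. Let $F=\Normal(0,\Id)$, $\beta(x)=x_j$ and $\phi(x)=x_k$, with $j$ and $k$ independent and uniform on $\{1,\ldots,P\}$. Then $\rho=1$ with probability $1/P$. Invariance under permutations cannot replace \ref{iso2}, and our bounds do not cover a pair of sparsity priors or axis-aligned tree priors.

The third is dependence among the covariates, which \citet[Section~5]{linero} showed can mitigate dogmatism. Theorem~\ref{thm:z}(b) limits this effect. Under its assumptions, with bounded outcomes and normal covariates, the non-radial part of $\Delta$ still concentrates at zero whenever $\tr(\Sigma)/\lambda_{\max}(\Sigma)\gg N$.

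\section{Discussion}

Under ISO, making the outcome model more flexible does not relieve dogmatism about non-radial confounding. The exponent $J(\delta)$ of ridge regression is the smallest available under \ref{ig2}. It is also the amount of dependence per covariate needed to move $\rho$ to $\delta$, and the direct prior uses exactly that amount. A Z-prior with binary exposures has at most $N\log2$ nats to use. When $P\gg N$, an analyst who reports quantities involving both $\beta$ and $\phi$ should therefore not treat the two constructions as interchangeable.

Two questions remain open. We do not know whether ridge regression is extremal at finite $P$, in the sense that $\E\rho^{2k}\le\E O_{11}^{2k}$ for all $k$ under ISO and \ref{ig2}. Also, the factor $\Lambda^N$ in Theorem~\ref{thm:z} is a worst-case bound on the likelihood ratio, and we do not claim that the resulting constant is sharp when $P/N\to r<\infty$.

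\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

Let $\sH_d$ be the space of real spherical harmonics of degree $d$ on $\mathbb S^{P-1}$. Its complexification is an irreducible representation of $\SO(P)$. As a representation, $\sH_d$ is isometrically isomorphic to the space of traceless symmetric tensors in $(\Reals^P)^{\otimes d}$, on which $O$ acts as $O^{\otimes d}$. We refer to \citet{atkinson} and \citet{fulton} for background, and we use three further standard facts.

First, for fixed $t\in(0,1)$,
\begin{equation}\label{eq:cap}
\Pr(|O_{11}|>t)\le(1-t^2)^{(P-1)/2},\qquad
\Pr(O_{11}\ge t)=(1-t^2)^{P/2+o(P)}.
\end{equation}
The upper bound holds because $1-O_{11}^2\sim\operatorname{Beta}\{(P-1)/2,1/2\}$ is stochastically larger than $\operatorname{Beta}\{(P-1)/2,1\}$. The lower bound follows by integrating the density of $O_{11}$, which is at least $\frac12(1-s^2)^{(P-3)/2}$, over $[t,t+1/P]$.

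Second, if $n\ge3$ and $f:\SO(n)\to\Reals$ is $\ell$-Lipschitz in the Hilbert--Schmidt norm, then
\begin{equation}\label{eq:conc}
\Pr(|f-\E f|>s)\le2\exp(-c_0ns^2/\ell^2)
\end{equation}
for an absolute constant $c_0>0$ \citep[Theorem~5.17]{meckes}.

Third, suppose every irreducible constituent of a finite-dimensional unitary representation of a compact group has dimension at least $M$. For a Haar distributed group element $U$,
\begin{equation}\label{eq:schur}
\E|\langle Ux,y\rangle|^2\le\|x\|^2\|y\|^2/M.
\end{equation}
For an irreducible representation this is Schur orthogonality. In general, split into orthogonal irreducible subspaces and apply the Minkowski and Cauchy--Schwarz inequalities.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Bounded Degrees}

\begin{lemma}\label{lem:low}
Fix $d\ge1$, $t\in(0,1)$ and $\epsilon>0$. There are $c>0$ and $P_1$ such that, for $P\ge P_1$ and all unit vectors $v,w\in\sH_d$,
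\[
\Pr(|\langle Ov,w\rangle|>t^d+\epsilon)\le e^{-cP}(1-t^2)^{P/2}.
\]
\end{lemma}

\begin{proof}
Choose $t<t_1<t_2<1$ with $t_2^d\le t^d+\epsilon/4$, and an integer $L$ with $c_0L\epsilon^2/(16d^2)>J(t_1)$. Put $n=P-L$, and regard $v$ and $w$ as traceless symmetric tensors.

\emph{Step 1: averaging over the uninfluential directions.}
View $v$ as a $P\times P^{d-1}$ matrix. Then $vv^\top$ is positive semidefinite with trace one. Let $V$ be the span of $L$ leading eigenvectors, so that $vv^\top$ has norm at most $1/L$ on $V^\perp$. Let $G\cong\SO(n)$ be the group of rotations that fix $V$ pointwise. For $g,h\in G$, the matrix $g-h$ vanishes on $V$. Changing one tensor factor at a time and using the symmetry of $v$, we get
\[
\|(g^{\otimes d}-h^{\otimes d})v\|\le d\,\big[\tr\{(g-h)vv^\top(g-h)^\top\}\big]^{1/2}\le\frac d{\sqrt L}\,\|g-h\|_{\mathrm{HS}}.
\]
Let $g$ be Haar on $G$ and independent of $O$, and put $\bar v=\E(gv)$. Given $O$, the function $g\mapsto\langle Ogv,w\rangle$ is $d/\sqrt L$-Lipschitz. Its mean is $\langle O\bar v,w\rangle=\langle Og\bar v,w\rangle$. Since $Og$ has the law of $O$, \eqref{eq:conc} gives
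\begin{equation}\label{eq:average}
\Pr\{|\langle O(v-\bar v),w\rangle|>\epsilon/4\}\le2e^{-nJ(t_1)}.
\end{equation}
Define $W$ and $\bar w$ from $w$ in the same way. Since $O^\top$ is also Haar and $\|\bar v\|\le1$, the same bound holds for $\langle O\bar v,w-\bar w\rangle$.

\emph{Step 2: the averaged tensor lies close to $V^{\otimes d}$.}
The tensor $\bar v$ is symmetric, traceless and $G$-invariant. For $S\subseteq\{1,\ldots,d\}$, obtain $\bar v_S$ by projecting the slots in $S$ onto $V^\perp$ and the other slots onto $V$. These tensors are mutually orthogonal, are $G$-invariant, and sum to $\bar v$.

A symmetric $\SO(n)$-invariant tensor of order $s$ on $V^\perp$ corresponds to a homogeneous polynomial that is constant on spheres. It is therefore zero for odd $s$. For even $s$ it is a multiple of $T_s=\E\theta^{\otimes s}$, where $\theta$ is uniform on the unit sphere of $V^\perp$. Hence $\bar v_S=0$ when $|S|$ is odd. When $S=\{1,\ldots,s\}$ with $s\ge2$ even, we have $\bar v_S=T_s\otimes y$ for some $y\in V^{\otimes(d-s)}$.

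Contracting the first two slots sends $T_s\otimes y$ to $T_{s-2}\otimes y$. Because $\|T_s\|^2=\E\theta_1^s$,
\[
\|T_{s-2}\otimes y\|^2=\frac{n+s-2}{s-1}\,\|\bar v_S\|^2\ge\frac nd\,\|\bar v_S\|^2.
\]
Now $T_{s-2}\otimes y$ is one of the orthogonal components of the contraction of the first two slots of $\bar v$ over $V^\perp$. Since $\bar v$ is traceless, that contraction is the negative of the contraction over $V$, whose norm is at most $\sqrt L$ by Cauchy--Schwarz. Thus $\|\bar v_S\|^2\le dL/n$. By symmetry this holds for every nonempty $S$, so
\[
\|\bar v-\bar v_\emptyset\|^2\le2^ddL/n.
\]
The same is true of $\bar w$. Once $P$ is large, depending only on $(d,L,\epsilon)$, we therefore have
\begin{equation}\label{eq:project}
|\langle O\bar v,\bar w\rangle-\langle O\bar v_\emptyset,\bar w_\emptyset\rangle|\le\epsilon/4\qquad\text{for every }O.
\end{equation}

\emph{Step 3: the angle between two subspaces of fixed dimension.}
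Let $\xi$ be the maximum of $|y^\top Ox|$ over unit vectors $x\in V$ and $y\in W$. This is the operator norm of the map $V\to W$ obtained by applying $O$ and projecting. The $d$th tensor power of that map has norm $\xi^d$, so $|\langle O\bar v_\emptyset,\bar w_\emptyset\rangle|\le\xi^d$.

Take nets of mesh $(t_2-t_1)/2$ in the unit spheres of $V$ and $W$, with sizes not depending on $P$. If $\xi>t_2$, some pair of net points has $|y^\top Ox|>t_1$. By \eqref{eq:cap},
\[
\Pr(\xi>t_2)\le C(L,t_1,t_2)\,e^{-PJ(t_1)}.
\]
Outside this event and the two events from Step 1, \eqref{eq:project} gives $|\langle Ov,w\rangle|\le t_2^d+3\epsilon/4\le t^d+\epsilon$. The three events have total probability $O(e^{-PJ(t_1)})$, uniformly in $v$ and $w$. Since $J(t_1)>J(t)$, the lemma follows.
\end{proof}

\subsection{Large Degrees}

\begin{lemma}\label{lem:high}
For every $\epsilon\in(0,1)$ and $K>0$ there are $d_0$ and $P_2$ such that, for all $d\ge d_0$, all $P\ge P_2$ and all unit vectors $v,w\in\sH_d$,
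\[
\Pr(|\langle Ov,w\rangle|>\epsilon)\le e^{-KP}.
\]
\end{lemma}

\begin{proof}
We work in the complexification of $\sH_d$. Put $q=\lfloor(P-1)/2\rfloor$, and take $P$ large enough that $q\ge\max(20,P/3)$. Identify the first $2q$ real coordinates with complex coordinates $z_1,\ldots,z_q$. This embeds $\Un(q)$ in $\SO(P)$ as a subgroup that fixes $x_P$. Fix an integer $D\ge10e^{6K}/\epsilon$.

For an integer $j$, let $\sH_{d,j}$ be the subspace on which the scalar matrix $e^{i\alpha}\Id\in\Un(q)$ acts as multiplication by $e^{ij\alpha}$. We call $j$ the frequency. These subspaces are mutually orthogonal and $\Un(q)$-invariant, and they span $\sH_d$.

\emph{Step 1: low frequencies occupy a small fraction of $\sH_d$.}
Write a homogeneous polynomial of degree $d$ as $h=\sum_l x_P^l\,h_l(x_1,\ldots,x_{P-1})$. It is harmonic exactly when $(l+2)(l+1)h_{l+2}=-\nabla^2h_l$ for all $l$. So $h\mapsto(h_0,h_1)$ is a $\Un(q)$-equivariant linear bijection from $\sH_d$ onto the pairs of homogeneous polynomials of degrees $d$ and $d-1$ in $P-1$ variables.

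Take these variables to be $z_1,\ldots,z_q,\bar z_1,\ldots,\bar z_q$, together with $x_{P-1}$ if $P$ is even. There are $q$ variables of frequency $1$, another $q$ of frequency $-1$, and at most one of frequency $0$. The frequency of a monomial is the sum of the frequencies of its factors. In particular, $\sH_{d,j}$ is a direct sum of representations
\begin{equation}\label{eq:types}
\Sym^p(\mathbb C^q)\otimes\Sym^{p'}(\mathbb C^q)^*,\qquad p-p'=j.
\end{equation}

A uniformly random monomial of degree $d'\in\{d-1,d\}$ can be generated as follows. Draw a probability vector on the $P-1$ variables from the flat Dirichlet distribution, and multiply $d'$ variables sampled independently from that vector. Given the vector, the frequency is a sum of $d'$ iid terms with values in $\{1,-1,0\}$.

The probabilities $p_+$ and $p_-$ of the values $1$ and $-1$ are each $\operatorname{Beta}(q,P-1-q)$, so they tend to $1/2$ in probability as $P\to\infty$. When both are at least $1/4$, each term has variance at least $1/4$. The Berry--Esseen theorem then bounds the probability that the sum lies in $(-D,D)$ by $CD/\sqrt{d'}$, with $C$ absolute. Consequently
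\[
\frac{\sum_{|j|<D}\dim\sH_{d,j}}{\dim\sH_d}\le\frac{CD}{\sqrt{d-1}}+\Pr\{\min(p_+,p_-)<1/4\}.
\]
The last term does not depend on $d$. Choose $d_0$ and $P_2$ so that the right side is at most $\epsilon^2/4$ whenever $d\ge d_0$ and $P\ge P_2$.

Let $\mathcal P$ be the orthogonal projection onto $\bigoplus_{|j|<D}\sH_{d,j}$. By Schur orthogonality, the Haar average of $\|\mathcal Pgv\|^2$ over $g\in\SO(P)$ equals the ratio of dimensions just bounded. Replacing $v$ by $gv$ does not change the law of $\langle Ov,w\rangle$. We may therefore assume that
\begin{equation}\label{eq:lowfreq}
\|\mathcal Pv\|\le\epsilon/2.
\end{equation}

\emph{Step 2: tensor powers at high frequency have only large constituents.}
Put $k=\lfloor q/4\rfloor\ge q/5$ and $M=(D/5)^{q/2}$. We claim that, for $|j|\ge D$, every irreducible $\Un(q)$-constituent of $\sH_{d,j}^{\otimes k}$ has dimension at least $M$. By duality it suffices to treat $j\ge D$.

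Irreducible representations of $\Un(q)$ are indexed by integer highest weights $\lambda_1\ge\cdots\ge\lambda_q$. By Pieri's rule, tensoring with $\Sym^p(\mathbb C^q)$ produces only highest weights $\lambda'$ with
\[
\lambda_1'\ge\lambda_1\ge\lambda_2'\ge\cdots\ge\lambda_q'\ge\lambda_q,\qquad\sum_i\lambda_i'=\sum_i\lambda_i+p.
\]
This creates at most one new positive entry and no new negative entry. Dually, tensoring with $\Sym^{p'}(\mathbb C^q)^*$ creates at most one new negative entry and no new positive entry, and it lowers the sum by $p'$.

By \eqref{eq:types}, a highest weight $\lambda$ in $\sH_{d,j}^{\otimes k}$ thus has at most $k$ positive entries, at most $k$ negative entries, and sum $kj$. So $\lambda_l=0$ for $k<l\le q-k$, and $\lambda_1,\ldots,\lambda_k$ are nonnegative with sum at least $kD$. Every factor in Weyl's dimension formula is at least one. Keeping only those with $i\le k<l\le q-k$, we find that the dimension is
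\[
\prod_{i<l}\Big(1+\frac{\lambda_i-\lambda_l}{l-i}\Big)
\ge\prod_{i\le k}\Big(1+\frac{\lambda_i}q\Big)^{q-2k}
\ge\Big(1+\frac{kD}q\Big)^{q/2}\ge M.
\]

\emph{Step 3: a moment of order $2k$.}
The rotation $O$ has the law of $O'U$, where $O'$ and $U$ are independent and Haar on $\SO(P)$ and $\Un(q)$. Condition on $O'$ and put $y=O'^\top w$. Writing $v_j$ and $y_j$ for the components of frequency $j$,
\[
\langle O'Uv,w\rangle=\langle U\mathcal Pv,y\rangle+T,\qquad T=\sum_{|j|\ge D}\langle Uv_j,y_j\rangle .
\]
By \eqref{eq:lowfreq}, the first term is at most $\epsilon/2$ in magnitude. By Step 2 and \eqref{eq:schur}, for $|j|\ge D$,
\[
\E|\langle Uv_j,y_j\rangle|^{2k}=\E|\langle(Uv_j)^{\otimes k},y_j^{\otimes k}\rangle|^2\le(\|v_j\|\,\|y_j\|)^{2k}/M.
\]
Since $\sum_j\|v_j\|\,\|y_j\|\le1$, Minkowski's inequality gives $\E|T|^{2k}\le1/M$. Hence
\[
\Pr(|T|>\epsilon/2)\le\frac{(2/\epsilon)^{2k}}M\le\Big(\frac{10}{\epsilon D}\Big)^{q/2}\le e^{-3Kq}\le e^{-KP}.\qedhere
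\]
\end{proof}

\subsection{Combining the Degrees}

We may assume $\epsilon<1$. The roles of $\beta$ and $\phi$ are symmetric, so suppose $\Pi_\beta$ is isotropic. Under \ref{ig2}, $(\beta,\phi)$ has the law of $(O\beta,\phi)$ for an independent rotation $O$. It is therefore enough to prove the bound for fixed $\beta$ and $\phi$ and random $O$. The claim is trivial if $\beta_+$ or $\phi_+$ is zero.

By \ref{iso1}, $L^2(F)$ is the tensor product of the radial functions with $L^2(\mathbb S^{P-1})$. Take an orthonormal basis $(\psi_l)$ of the radial functions and write
\[
\beta_d(x)=\sum_l\psi_l(\|x\|)\,v_{dl}(x/\|x\|),\qquad
\phi_d(x)=\sum_l\psi_l(\|x\|)\,w_{dl}(x/\|x\|),
\]
with $v_{dl},w_{dl}\in\sH_d$. Omitting zero terms, the value of $\rho$ at $(O\beta,\phi)$ is $\sum_{d,l}c_{dl}f_{dl}(O)$, where
\[
c_{dl}=\frac{\|v_{dl}\|\,\|w_{dl}\|}{\|\beta_+\|\,\|\phi_+\|},\qquad
f_{dl}(O)=\frac{\langle Ov_{dl},w_{dl}\rangle}{\|v_{dl}\|\,\|w_{dl}\|}.
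\]
By Cauchy--Schwarz, $\sum_lc_{dl}\le a_db_d$ and $\sum_{d,l}c_{dl}\le1$. Let $B_{dl}$ be the event that $|f_{dl}|>t^d+\epsilon/2$. Since $|f_{dl}|\le1$,
\[
|\rho|\le m(t)+\epsilon/2+\sum_{d,l}c_{dl}\,\mathbf 1(B_{dl}).
\]
Markov's inequality gives
\[
\Pr\{|\rho|>m(t)+\epsilon\}\le\frac2\epsilon\,\sup_{d,l}\Pr(B_{dl}).
\]
Apply Lemma~\ref{lem:high} with tolerance $\epsilon/2$ and $K=J(t)+1$. Apply Lemma~\ref{lem:low}, with the same tolerance, to each of the finitely many $d<d_0$. For large $P$ the supremum is then at most $e^{-cP}(1-t^2)^{P/2}$, where $c>0$ and the threshold for $P$ depend only on $(t,\epsilon)$. Increasing the threshold absorbs the factor $2/\epsilon$.\qed

\section{Proofs of Proposition~\ref{prop:sharp} and Corollary~\ref{cor:ridge}}

Let $Z_{d,u}\in\sH_d$ be the unit-norm zonal harmonic with pole $u$. The addition formula and Laplace's integral representation \citep[Chapter~2]{atkinson} give
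\[
\langle Z_{d,u},Z_{d,u'}\rangle=G_d(u^\top u'),\qquad
G_d(s)=\E\big(s+i\sqrt{1-s^2}\,\zeta\big)^d,
\]
where $\zeta$ is one coordinate of a uniform point on $\mathbb S^{P-2}$. Thus $|G_d(s)|\le1$ and $|G_d(s)-s^d|\le d\,\E|\zeta|\le d/\sqrt{P-1}$.

Take $\beta(x)=\sum_da_dZ_{d,u}(x/\|x\|)$ and $\phi(x)=\sum_db_dZ_{d,u'}(x/\|x\|)$, with $u$ and $u'$ independent and uniform. Then $\rho=\sum_da_db_dG_d(u^\top u')$. Since $\sum_da_db_d\le1$, dominated convergence shows that $\sum_da_db_dG_d(s)\to m(s)$ uniformly on $[0,1]$. For large $P$, the event $u^\top u'\ge t$ therefore implies $\rho>m(t)-\epsilon$. Proposition~\ref{prop:sharp} follows from \eqref{eq:cap}.

For the upper bound in Corollary~\ref{cor:ridge}, apply Theorem~\ref{thm:main} with $t+\epsilon<\delta$, use $m(t)\le t$, and let $t\uparrow\delta$. Under the ridge prior, $\rho$ is the cosine of the angle between two independent spherical vectors. It has the law of $O_{11}$, so \eqref{eq:cap} gives the lower bound.\qed

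\section{Proofs of Theorem~\ref{thm:info} and Corollary~\ref{cor:z}}

Fix a grid $0<\delta_1<\cdots<\delta_k<1$ and put $h(s)=\max_iJ(\delta_i)\mathbf 1(|s|>\delta_i)$. The product $\Pi'=\Pi_\beta\otimes\Pi_\phi$ satisfies ISO and \ref{ig2}. By Corollary~\ref{cor:ridge},
\[
\E_{\Pi'}e^{Ph(\rho)}\le1+\sum_ie^{PJ(\delta_i)}\,\Pi'(|\rho|>\delta_i)\le e^{o(P)}.
\]
The variational formula for relative entropy gives
\[
I_P\ge P\,\E_\Pi h(\rho)-\log\E_{\Pi'}e^{Ph(\rho)}\ge P\,\E_\Pi h(\rho)-o(P).
\]
Since $h$ is bounded and lower semicontinuous, $\liminf I_P/P\ge\E h(R)$. Along nested grids with dense union, $h$ increases pointwise to $J$, where $J(\pm1)=\infty$. Monotone convergence proves the lower bound.

Under \eqref{eq:direct}, $\rho$ is the cosine of the angle between $u$ and $\omega u+z$. Given $\omega$, it converges in probability to $\omega/\sqrt{1+\omega^2}=R$. Since $\omega$ is independent of $u$,
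\[
I_P\le I(\omega u+z,\omega\,;\,u)=I(\omega u+z\,;\,u\mid\omega)=\frac P2\,\E\log(1+\omega^2)=P\,\E J(R).
\]
Together with the lower bound, this proves Theorem~\ref{thm:info}.

Under a Z-prior, $\beta$ and $\phi$ are independent given $(\bA,\bX)$, and $\phi$ is independent of $\bX$. The data processing inequality gives $I_P\le I(\bA;\phi\mid\bX)$. For binary exposures this is at most $N\log2$. In the partially linear problem $\E A_i^2\le\sigma_a^2+B$, so the maximum entropy property of the normal distribution bounds it by $(N/2)\log(1+B/\sigma_a^2)$. Corollary~\ref{cor:z} now follows from Theorem~\ref{thm:info}.\qed

\section{Proof of Theorem~\ref{thm:z}}

The likelihood of $\bA$ given $\bX$ lies between $\eta^N$ and $(1-\eta)^N$. For fixed data, a factorized posterior therefore has density at most $\Lambda^N$ with respect to $Q(\cdot\mid\sD)\otimes\Pi_\phi$. This product measure satisfies \ref{ig2} and \ref{iso2}, so (a) follows from Theorem~\ref{thm:main}.

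For (b), fix $\beta$ with $\Var(\beta)>0$ and a function $\phi$ with values in $[0,1]$. Put $\bar\beta=\beta-\int\beta\,dF$ and
\[
T(O)=\int\bar\beta(x)\{\phi(Ox)-\phi_0(x)\}\,F(dx).
\]
By the density bound and the isotropy of $\Pi_\phi$, it suffices to show that $\Pr\{|T|>\delta\Var(\beta)^{1/2}\}\le2e^{-\delta^2/\kappa}$.

We use the following inequality \citep[Proposition~9]{barthe}. If unit vectors $u_i$ and weights $c_i>0$ satisfy $\sum_{i=1}^nc_iu_iu_i^\top\le\Id$, then for nonnegative measurable functions $f_i$,
\[
\E\prod_if_i(Ou_i)^{c_i/2}\le\prod_i\{\E f_i(Ou_i)\}^{c_i/2}.
\]
Draw $x_1,x_2,\ldots$ iid from $F$ and hold them fixed. Define $T_n$ and $\kappa_n$ like $T$ and $\kappa$, with the same $\bar\beta$, but integrating against the empirical distribution of $x_1,\ldots,x_n$. For $s\in\Reals$, take
\[
u_i=\frac{x_i}{\|x_i\|},\qquad c_i=\frac1{n\kappa_n},\qquad
f_i(y)=\exp\big[2\kappa_ns\,\bar\beta(x_i)\{\phi(\|x_i\|y)-\phi_0(x_i)\}\big].
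\]
Hoeffding's lemma gives $\E f_i(Ou_i)\le\exp\{\kappa_n^2s^2\bar\beta(x_i)^2/2\}$. Hence
\[
\E e^{sT_n}\le\exp\Big\{\frac{\kappa_ns^2}{4n}\sum_{i=1}^n\bar\beta(x_i)^2\Big\}.
\]
By the strong law and Fubini's theorem, almost every sequence $(x_i)$ has $T_n(O)\to T(O)$ for almost every $O$, and the right side converges as well. Fatou's lemma gives $\E e^{sT}\le\exp\{\kappa s^2\Var(\beta)/4\}$. The Chernoff bound gives the required tail.

It remains to evaluate $\kappa$. The spherical case is immediate. For $F=\Normal(0,\Sigma)$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Sigma$. The positive eigenvalues of $\E(X_iX_i^\top/\|X_i\|^2)$ are $\lambda_jg_j$, where, for iid standard normal $Z_l$,
\[
g_j=\E\frac{Z_j^2}{\sum_l\lambda_lZ_l^2}=\int_0^\infty\frac1{1+2s\lambda_j}\prod_l(1+2s\lambda_l)^{-1/2}\,ds.
\]
The integral shows that $j=1$ minimizes $g_j$ and maximizes $\lambda_jg_j$. Since $\sum_j\lambda_jg_j=1$, we get $\kappa=\lambda_1g_1\le\lambda_1/\tr(\Sigma)$.\qed

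\section{Proof of Proposition~\ref{prop:example}}

\emph{(a)} Put $c_1=\sqrt{2/\pi}$. Given $(\mu,\omega,u)$,
\[
\E\{(2A_i-1)X_i\}=\frac{c_1}2\,u,\qquad
\E(A_iY_iX_i)=\frac{c_1(\mu+2\omega)}4\,u,\qquad
\E(A_iY_i)=\frac{2\mu+\omega}4.
\]
As in the moment method of \citet{dicker}, define
\[
S_1=\frac4N\sum_iA_iY_i,\qquad
S_2=\frac{4\pi}{N(N-1)}\sum_{i\ne j}(2A_i-1)A_jY_j\,X_i^\top X_j .
\]
Their means are $2\mu+\omega$ and $\mu+2\omega$. So $(2S_1-S_2)/3$ is unbiased for $\mu$, and $(2S_2-S_1)/6$ is unbiased for $\Delta$.

The symmetrized kernel of $S_2/(4\pi)$ has second moment at most $\E(X_1^\top X_2)^2=P$. Its conditional mean given observation $i$ is at most $|u^\top X_i|$ in magnitude. Hoeffding's variance formula for U-statistics gives $\Var(S_2)\le C(1/N+P/N^2)$, and $\Var(S_1)\le4/N$. The posterior mean minimizes the Bayes risk under squared error, so the expected posterior variances satisfy the stated bound.

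The expected squared distance from a posterior draw of $(\mu,\Delta)$ to the truth is twice the sum of these expected variances. Conditioning on an atom of the prior for $(\mu,\omega)$ increases this by at most the reciprocal of the atom's mass. The conditional risk does not depend on $u$, because rotating all the $X_i$ leaves the posterior for $(\mu,\omega)$ unchanged. This proves consistency uniformly in $u$.

\emph{(b)} Here $\phi_0=1/2$, $\Delta=2\Cov(\beta,\phi)$, $\Var(\beta)\le1/4$, $\Lambda=3$ and $\kappa=1/P$. The claim follows from Theorem~\ref{thm:z}(b).

\emph{(c)} Let $\widehat u=N^{-1}\sum_i(2A_i-1)X_i$, and let the Z-prior put all its mass on $\beta(x)=\mathbf 1(\widehat u^\top x>0)$. The formula for normal orthant probabilities gives
\[
\Delta=\frac1{2\pi}\arcsin\Big(\frac{u^\top\widehat u}{\|\widehat u\|}\Big).
\]
A draw of $u$ from its posterior given $(\bA,\bX)$ has the same joint law with $\widehat u$ as the true $u$ does. Under this law $u^\top\widehat u$ has mean $c_1/2$ and variance at most $1/N$, and $\E\|\widehat u\|^2\le1+P/N\le2P/N$. By the Chebyshev and Markov inequalities, for large $N$ we have both $u^\top\widehat u\ge c_1/4$ and $\|\widehat u\|^2\le8P/N$ with probability at least $1/2$. On this event $\Delta\ge c\sqrt{N/P}$ with $c=c_1/(8\pi\sqrt8)$.\qed

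\end{document}
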